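# Optimal Regret for Ordinal Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** When rewards can be ordered but not added, a natural goal for a bandit algorithm is to play the arm with the highest Borda score. Joppen and Fürnkranz state that their algorithm O-UCB does so with regret $\mathcal O(\sum_i \ln n/\Delta_i)$. We show that O-UCB can have almost linear regret, and we determine what can be achieved instead. For $K$ arms with smallest gap $\Delta$, the optimal gap-dependent regret has order
$$\Big(\sum_i \frac1{\Delta_i}+\frac1{\Delta^2}\Big(\frac1K\sum_i\sqrt{\Delta_i}\Big)^2\Big)\ln n ,$$
which can be smaller than the bound of Xu, Honda and Sugiyama by a factor of order $K$. With at least three arms and three outcomes, the minimax regret has order $\sqrt{Kn}+n^{2/3}$. A third bound adapts to the variances of the individual bandit and characterizes when the rate stated for O-UCB is attainable. One algorithm achieves all three bounds at every horizon, with no dependence on the number of outcomes.

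## 1 Introduction

Many decision problems have outcomes that are ranked but carry no meaningful numerical value. The Borda score rates an action by its chance of producing a better outcome than a randomly chosen competitor, so it needs only the ranking. Joppen and Fürnkranz [13] use this score in a bandit algorithm, O-UCB, on which they build an ordinal variant of Monte Carlo tree search.

Their medical example, with outcomes *dead* $<$ *unchanged* $<$ *healthy*, also shows why this score is hard to learn. Suppose that a cautious treatment usually leaves the patient unchanged, an aggressive one usually cures or kills, and a third is clearly worse than both. The more often the third treatment kills, the more it favors the cautious one over the aggressive one. To decide between the two good treatments, an agent may have to keep testing the bad one.

**Cost of the competitors.** In this paper we determine how much regret these additional tests must cause. Our algorithm, O-ELIM, keeps a pool of outcomes that represents the random competitor. It buys samples for this pool according to their regret and their relevance to the remaining candidates. We prove three regret bounds for it and a lower bound for each.

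Section 2 defines the problem and reviews known algorithms. Section 3 presents O-ELIM and its guarantees, and Section 4 gives the lower bounds. The proofs are in the appendix.

## 2 Ordinal Bandits

We first fix the setting and then describe the results that we improve.

### 2.1 Multi-Armed Bandits with Ordinal Rewards

There are $K\ge2$ arms. Pulling arm $a$ yields an independent outcome $X_a\sim\nu_a$ in a Borel set $O\subseteq\mathbb R$ with $|O|\ge 2$. Only the order of $O$ is used, so every finite or countable ordinal scale is covered. Define
$$F_a(o)=\Pr(X_a<o)+\tfrac12\Pr(X_a=o),\qquad G=\frac1K\sum_jF_j .$$
Empirical distribution functions always carry the same tie correction. Arm $a$ beats arm $j$ with probability $\Pr(a\succ j)=\mathbb EF_j(X_a)=1-\mathbb EF_a(X_j)$, and its Borda score $B(a)$ is the average of these probabilities over $j\ne a$. We work with
$$b(a)=\mathbb E\,G(X_a)=\frac{(K-1)B(a)+1/2}{K},$$
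known in rank statistics as a relative effect [6]. Using $B$ instead multiplies all gaps and regrets by $K/(K-1)\le2$.

The gaps are $\Delta_a=\max_jb(j)-b(a)$, and the regret of pulls $a_1,\dots,a_n$ is $R_n=\mathbb E\sum_t\Delta_{a_t}$. Arms with gap zero are *winners*. If the winner is unique, we denote it by $*$, write $A^-$ for the set of other arms, and put
$$\Delta=\min_{i\in A^-}\Delta_i,\qquad H=\sum_{i\in A^-}\frac1{\Delta_i}.$$
In our results, $\mathcal O$, $\Omega$ and $\Theta$ hide only absolute constants.

### 2.2 O-UCB

After trying every arm once, O-UCB maximizes $\hat B(a)+2C\sqrt{2\ln n/n(a)}$. Here $\hat B$ is the Borda score of the empirical distributions and $n(a)$ counts the pulls of $a$. Theorem 1 of [13] states the regret bound $\mathcal O(H\ln n)$. However, the bonus of an arm ignores the uncertainty about its competitors. Proposition 1 below shows that the stated bound fails for every $C>0$.

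### 2.3 Dueling and Structured Bandits

In dueling bandits the agent sees only which of two arms won. Saha, Koren and Mansour [17] show that the minimax Borda regret then has order $K^{1/3}n^{2/3}$, up to logarithms.

For structured bandits, Graves and Lai [12] express the best coefficient of $\ln n$ as an optimization over alternative models. General algorithms attain it asymptotically under regularity conditions [8, 10]. Our aim is an explicit bound that holds for every $n$ and every ordinal scale.

### 2.4 Borda-UCB

The closest work is by Xu, Honda and Sugiyama [18], who study our problem for finite $O$ under the name *qualitative dueling bandits*. Their algorithm Borda-UCB has the best explicit guarantee that we know of,
$$R_n=\mathcal O\Big(\frac{\sum_i\Delta_i}{\Delta^2}\ln n\Big).\tag{1}$$
They identify the need to sample bad arms and prove a lower bound of order $\ln n/\Delta^2$ for a construction with three arms. They also give a setting in which Thompson sampling has polynomial regret. Their approach has two limitations:

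1. *All bad arms are sampled equally often*, whatever their regret and their relevance.
2. *Confidence widths are averaged over the competitors*, although independent errors largely cancel.

## 3 Ordinal Algorithms

We describe an elimination procedure, two ways of supplying it with a pool, and a rule that combines them with a fallback.

### 3.1 Borda Elimination

A *pool* consists of $m_j\ge1$ outcomes of each arm $j$. Let $\hat G$ be the average of their $K$ empirical distribution functions. The *paired estimate* of $\operatorname{Var}f(X_j)$ from $m$ pairs is the average of $\frac12(f(Y)-f(Y'))^2$ over $m$ pairs of new pulls of $j$.

A *run with horizon* $N\ge K$ uses $L=10\ln N$ and works in phases, as in [3]. Initially all arms are active. Phase $r=1,2,\dots$ has accuracy $\varepsilon=2^{-r}$ and three steps.

1. **Pool.** Build a pool by one of the methods of Section 3.2.
2. **Score.** For each active $a$, compute the paired estimate $\hat s_a$ of $\operatorname{Var}\hat G(X_a)$ from $\lceil L/\varepsilon\rceil$ pairs. Let $\hat b(a)$ be the average of $\hat G$ over $\lceil100L(\hat s_a+\varepsilon)/\varepsilon^2\rceil$ further pulls of $a$. This two-stage estimate follows [9].
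3. **Remove.** Deactivate each arm whose $\hat b$ is more than $2\varepsilon$ below the largest one.

Every pull of arm $j$ has a *price* $c_j$. For an active arm this is the current $\varepsilon$. For a removed arm it is the accuracy of the phase in which it was removed. Once only one arm is active, the run plays that arm at price zero. The *bill* of a run is the sum of the prices paid. Unlike regret, the bill is known to the agent.

### 3.2 Reference Pools

#### 3.2.1 The Gap Pool

In each phase we draw a new pool with the Neyman-type allocation [16]
$$m_j=\Big\lceil\frac{2L\,w}{K\varepsilon^2\sqrt{c_j}}\Big\rceil,\qquad w=\frac1K\sum_k\sqrt{c_k}.$$

#### 3.2.2 The Variance Pool

This pool is used with $N\ge2^K$ and is kept from phase to phase, together with weights $z_j$ that start at zero. Let $\kappa=1200$, and let $J$ be the set of removed arms.

1. **Pilot.** For each active $a$, compute an empirical distribution function $\hat F_a$ from $\lceil L/\varepsilon\rceil$ new pulls. Draw $\lceil L/(K\varepsilon)\rceil$ pairs from each $j\in J$. For every pair $p=(a,a')$ of active arms, use them to form the paired estimate $\hat v_{pj}$ of $\operatorname{Var}(\hat F_{a'}-\hat F_a)(X_j)$.
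2. **Raise.** Raise $z_j$, if it is smaller, to $1/(K\varepsilon^2)$ for active $j$ and to $1/(K\varepsilon)$ for $j\in J$.
3. **Grow.** Go through the active pairs $p$ in a fixed order. For each, replace all $z_j$, $j\in J$, by $\sqrt{z_j^2+\lambda\hat v_{pj}/c_j}$, using the smallest $\lambda\ge0$ for which the new weights satisfy
$$\sum_{j\in J}\hat v_{pj}/z_j\le\kappa K^2\varepsilon^2.\tag{2}$$
4. **Fill.** Add new pulls until the pool has $m_j=\lceil100\kappa Lz_j\rceil$ outcomes of each arm $j$.

### 3.3 Algorithm

A *fallback run of length* $T$ pulls $\lceil T^{2/3}\rceil$ uniformly random arms and forms the empirical distribution function $\hat G$ of the outcomes. It then plays the numerical bandit algorithm MOSS [1] for $T$ pulls, with reward $\hat G(o)$ for outcome $o$.

O-ELIM keeps one current run of each of three kinds. Runs share no observations.

- Gap-pool runs have horizons $N_q=K^{2^q}$, and variance-pool runs have horizons $N_q=2^{K2^q}$, for $q=0,1,\dots$. In each sequence, run $q$ is current in rounds $N_{q-1}<t\le N_q$, where $N_{-1}=0$.
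- A fallback run of length $2^k$ is current in rounds $2^k\le t<2^{k+1}$.

Let $\Gamma_1$ and $\Gamma_2$ be the total bills so far of all gap-pool runs and all variance-pool runs, and let $M(t)=\sqrt{Kt}+t^{2/3}$. If $\min(\Gamma_1,\Gamma_2)\le M(t)$, the current run of the kind with the smaller bill makes the pull of round $t$. Otherwise the current fallback run makes it.

To state the guarantees for a unique winner, put $\sigma_a^2=\operatorname{Var}G(X_a)$ and $v_{ij}=\operatorname{Var}(F_i-F_*)(X_j)$, and define
$$\rho=\Big(\frac1K\sum_j\sqrt{\Delta_j}\Big)^2,\qquad W=\sum_{i\in A^-}\frac{\sigma_i^2}{\Delta_i},\qquad D=\frac1\Delta+\sum_{i\in A^-}\ln\frac e{\Delta_i},$$
$$V=\inf\Big\{\sum_{j\in A^-}\Delta_jx_j\;:\;x_j>0,\ \ \sum_{j\in A^-\setminus\{i\}}\frac{v_{ij}}{x_j}\le K^2\Delta_i^2\ \text{ for all }i\in A^-\Big\}.$$
Informally, $W$ is the cost of rating the arms and $V$ is the cost of learning their competitors. We always have $W\le H/4$ and $K\le D\le2H$.

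**Theorem 1.** *For every ordinal bandit and every $n\ge2$, O-ELIM satisfies*

*(a)* $R_n=\mathcal O(\sqrt{Kn}+n^{2/3})$.

*If the winner is unique, it also satisfies*

*(b)* $R_n=\mathcal O\big((H+\rho/\Delta^2)\ln n\big)$,

*(c)* $R_n=\mathcal O\big((W+V+D)(\ln n+K)\big)$.

*Proof.* Given in Appendix A.

### 3.4 Discussion

**Comparison with Borda-UCB.** Since $H\le\sum_i\Delta_i/\Delta^2$ and $\rho\le\frac1K\sum_i\Delta_i$, bound (b) is never of larger order than (1). With one close runner-up and $K-2$ arms of constant gap, the coefficient of $\ln n$ falls from $K/\Delta^2$ to $K+1/\Delta^2$.

**Comparison with duels.** By (a), seeing ordinal outcomes removes the factor $K^{1/3}$ from the $n^{2/3}$ term of general dueling bandits.

**Keeping the pool.** Solving a separate design problem in each phase, as in [11], can lose a factor $\ln(1/\Delta)$. The growth rule avoids this loss because its total cost is within a constant of one allocation that serves all phases. Its square-root form is that of optimal survey designs with several variance constraints [4], and its analysis is in the spirit of online covering [7].

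## 4 Lower Bounds

We now compare each part of Theorem 1 with what any algorithm can achieve.

### 4.1 Bandit Setup

Fix $K$ and $O$. An algorithm is *consistent* if $R_n=o(n^\alpha)$ for every $\alpha>0$ on every bandit with a unique winner. O-ELIM is consistent by Theorem 1(b). For a given algorithm and bandit, write $\gamma=\liminf_nR_n/\ln n$.

Our examples use the three medical outcomes. An arm with parameters $(u_a,d_a)$ produces them with probabilities
$$\big(1-u_a-d_a/2,\ \ 2u_a-1,\ \ 1-u_a+d_a/2\big).$$
Then $\Pr(a\succ j)=\frac12+\frac12(d_au_j-d_ju_a)$, as one checks for point masses and extends by bilinearity. We fix $u_1=3/4$, $u_2=7/12$ and $u_j=2/3$ for $j\ge3$. Writing a bar for the average over all arms, we obtain
$$b(a)=\tfrac12+\tfrac13d_a-\tfrac12\bar d\,u_a.\tag{3}$$
Given any numbers $0=\Delta_1\le\Delta_2\le\dots\le\Delta_K\le1/32$, the choice $d_a=3(\bar\Delta-\Delta_a)$ produces exactly these gaps. We call it the *treatment bandit* with these gaps.

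### 4.2 Bandit Results

**Theorem 2.**

*(a) Let $n\ge K\ge3$ and $|O|\ge3$. Every algorithm has $R_n=\Omega(\sqrt{Kn}+n^{2/3})$ on some bandit.*

*(b) On every treatment bandit with $\Delta_2>0$, every consistent algorithm has $\gamma=\Omega(H+\rho/\Delta^2)$.*

*(c) On every bandit with a unique winner, every consistent algorithm has $W+V\le12\gamma+8D$.*

*Proof.* Given in Appendix B.

Thus Theorem 1(a) is minimax optimal, and Theorem 1(b) is optimal for each individual gap vector with entries at most $1/32$. The third bound has the following consequence.

**Corollary 1.** *For a bandit with a unique winner, let $\gamma^*$ be the infimum of $\gamma$ over consistent algorithms. Then $\gamma^*+D=\Theta(W+V+D)$, and O-ELIM has*
$$R_n=\mathcal O\big((\gamma^*+D)(\ln n+K)\big)\qquad\text{for all }n\ge2.$$
*On any family of such bandits, $\gamma^*=\mathcal O(H)$ holds if and only if $V=\mathcal O(H)$. This is the case when the winner stochastically dominates all other arms.*

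*Proof.* All claims but the last follow from Theorems 1(c) and 2(c) and from $W+D=\mathcal O(H)$. Under dominance, $0\le F_i-F_*\le1$, so $\sum_jv_{ij}\le\sum_j\mathbb E(F_i-F_*)(X_j)=K\Delta_i$. Hence $x_j=1/(K\Delta)$ is feasible, and $V\le1/\Delta\le H$. ∎

Finally, O-UCB itself is not consistent.

**Proposition 1.** *For every $C>0$ and $\eta>0$, there is a bandit with three arms, three outcomes and a unique winner on which O-UCB has $R_n\ge n^{1-\eta}$ for infinitely many $n$.*

*Proof.* Given in Appendix B.4.

## 5 Conclusion

Learning the Borda winner requires paying for knowledge of the competitors. We determined the resulting regret up to absolute constants, both in the worst case and as a function of the gaps. For an individual bandit, we determined the best coefficient of $\ln n$ up to absolute constants and the additive term $D\le2H$. We have not optimized the constants, and we do not claim that $D$ or the additive $K$ in Theorem 1(c) is best possible. Extending the guarantees to tree search remains open.

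## Appendix A: Proof of Theorem 1

### A.1 Tools

We use the following standard inequalities [5, 15].

- **McDiarmid.** If changing the $k$-th of several independent arguments changes $f$ by at most $\beta_k$, then $\Pr(f-\mathbb Ef>t)\le\exp(-2t^2/\sum_k\beta_k^2)$.
- **Bernstein.** A sum of independent centered variables, each bounded in absolute value by $\beta$ and with total variance $\sigma^2$, exceeds $\sqrt{2t\sigma^2}+\beta t$ in absolute value with probability at most $2e^{-t}$.
- **DKW.** For $m$ independent samples, $\Pr(\|\hat F-F\|_\infty>t)\le2e^{-2mt^2}$. This survives tie correction, which averages a distribution function with its left limit.

If $Y$ is a sum of independent variables in $[0,\beta]$ and $\mu=\mathbb EY$, then
$$\mathbb Ee^{(Y-2\mu)/\beta}\le1,\qquad \mathbb Ee^{(\mu-2Y)/(2\beta)}\le1.\tag{4}$$
These follow from $e^y\le1+2y$ and $e^{-y}\le1-y/2$ on $[0,1]$.

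For $p=(a,a')$, put $h_p=F_{a'}-F_a$ and $v_{pj}=\operatorname{Var}h_p(X_j)$. Since $F_a$ and $F_{a'}$ are nondecreasing with values in $[0,1]$, any two values of $h_p$ differ by at most one. The same holds for the empirical version of $h_p$.

For a pool $(Y_{jk})$, let $\tilde b(a)=\int\hat G\,d\nu_a$. The two expressions for $\Pr(a\succ j)$ in Section 2.1 give
$$E_p:=\tilde b(a)-\tilde b(a')-b(a)+b(a')=\sum_j\sum_{k\le m_j}\frac{h_p(Y_{jk})-\mathbb Eh_p(X_j)}{Km_j}.\tag{5}$$

### A.2 A Single Run

**Lemma 1.** *With probability $1-\mathcal O(N^{-2})$, the first $N$ pulls of a run with horizon $N$ have the following properties. Each pull has gap at most six times its price. If the winner is unique, their bill is $\mathcal O((H+\rho/\Delta^2)L)$ with the gap pool and $\mathcal O((W+V+D)L)$ with the variance pool.*

*Proof.* Phase $r$ takes at least $2^r$ pulls, so it suffices to analyze the first $\lfloor L\rfloor$ phases in full. For each phase, we will show that the probability that the estimates below fail for the first time in that phase is $\mathcal O(K^2e^{-L})$. The total failure probability is then $\mathcal O(LK^2e^{-L})=\mathcal O(N^{-2})$.

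**Step 1: Accurate phases.** Call a phase *accurate* if every difference $\hat b(a)-\hat b(a')$ of active arms is within $\varepsilon$ of $b(a)-b(a')$. An arm removed in an accurate phase has gap greater than $\varepsilon$. Hence, as long as all phases are accurate, the winners survive, and each survivor has gap at most $3\varepsilon$. If all earlier phases were accurate, the current phase therefore starts with
$$\Delta_a\le6\varepsilon\ \text{ for active }a,\qquad \Delta_j/6\le c_j<\Delta_j\ \text{ for removed }j.\tag{6}$$
This gives the first property once accuracy is proved. With a unique winner, every phase has $\varepsilon\ge\Delta/6$, so sums over phases satisfy
$$\sum\varepsilon^{-1}=\mathcal O(1/\Delta),\qquad\sum\varepsilon^{-2}=\mathcal O(1/\Delta^2).\tag{7}$$

**Step 2: Scoring.** Condition on everything before the scoring step, and let $s_a=\operatorname{Var}\hat G(X_a)$. By (4) with $\beta=\varepsilon/L$, except with probability $2e^{-L}$,
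$$\hat s_a\le2s_a+\varepsilon,\qquad s_a\le2\hat s_a+2\varepsilon.$$
Given this, Bernstein's inequality yields $|\hat b(a)-\tilde b(a)|\le\varepsilon/5+\varepsilon/100<\varepsilon/4$, except with probability $2e^{-L}$. The phase is thus accurate provided that
$$|E_p|\le\varepsilon/2\quad\text{for all active pairs }p.\tag{8}$$
The bill for scoring $a$ in this phase is
$$\mathcal O\big(L(1+s_a/\varepsilon)\big).\tag{9}$$

**Step 3: The gap pool.** Given the past, the pool is new and $\sum_j1/(K^2m_j)\le\varepsilon^2/(2L)$. By (5) and McDiarmid's inequality, $\Pr(|E_p|>\varepsilon/2)\le2e^{-L}$. This proves (8).

Suppose that the winner is unique. By (6), $w\le\sqrt\rho+\sqrt\varepsilon$. The pool therefore costs at most
$$2Lw^2/\varepsilon^2+K\le4L\rho/\varepsilon^2+4L/\varepsilon+K.$$
Over at most $L$ phases this sums to $\mathcal O(L(\rho/\Delta^2+1/\Delta+K))$. By (6) and (9), scoring costs $\mathcal O(L/\Delta_a)$ in total for $a\in A^-$, and $\mathcal O(L/\Delta)$ for the winner. Since $K\le2H$, the lemma follows for the gap pool.

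The remaining steps concern the variance pool. Here $L\ge K$ and $4^K\le e^L$.

**Step 4: The weights are large enough.** Condition on the past. By DKW, $\|\hat F_a-F_a\|_\infty\le\sqrt\varepsilon$ for all active $a$, except with probability $2Ke^{-2L}$. Fix such functions, and let $\tilde v_{pj}=\operatorname{Var}(\hat F_{a'}-\hat F_a)(X_j)$, which is the conditional mean of $\hat v_{pj}$. The triangle inequality for standard deviations gives
$$v_{pj}\le2\tilde v_{pj}+8\varepsilon,\qquad\tilde v_{pj}\le2v_{pj}+8\varepsilon.\tag{10}$$

Put $\beta=K\varepsilon/L$. By (4), $\mathbb E\exp\big((\tilde v_{pj}-2\hat v_{pj})_+/(2\beta)\big)\le2$. These variables are conditionally independent over $j\in J$. By Markov's inequality, except with probability $e^{-L}$ for each $p$,
$$\sum_{j\in J}(\tilde v_{pj}-2\hat v_{pj})_+\le2\beta(L+K)\le4K\varepsilon.$$

Weights only increase, so (2) holds for all active pairs after the growth step. For $j\in J$ we use $v_{pj}\le4\hat v_{pj}+2(\tilde v_{pj}-2\hat v_{pj})_++8\varepsilon$ and $1/z_j\le K\varepsilon$. For active $j$ we use $v_{pj}/z_j\le K\varepsilon^2$. Together,
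$$\sum_{j=1}^K v_{pj}/z_j\le(4\kappa+17)K^2\varepsilon^2\le5\kappa K^2\varepsilon^2\quad\text{for all active pairs }p.\tag{11}$$

**Step 5: The pool can be reused.** The pool sizes depend on old pool samples through the removals, so we need a union bound. Draw in advance independent sample sequences: one pool sequence for each arm, and separate pilot and scoring sequences for each arm and phase.

A *history* for phase $r$ specifies for each arm whether it is still active and, if not, in which phase it was removed. The interval $[\Delta_j/6,\Delta_j)$ contains at most three powers of two. Hence at most $4^K$ histories satisfy (6). The weights and pool sizes in phase $r$ are functions of the history and the pilot sequences alone.

Condition on all pilot sequences. Fix a history that satisfies (6) and whose weights satisfy (11), without conditioning on its occurrence. Its sizes $m_j$ are now deterministic, and the first $m_j$ entries of the pool sequences are independent samples. The sum (5) has variance at most $\varepsilon^2/(20L)$, and its terms are bounded by $\varepsilon/(100\kappa L)$. Bernstein's inequality with $t=2L$ gives
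$$|E_p|\le\varepsilon/\sqrt5+\varepsilon/(50\kappa)<\varepsilon/2,$$
except with probability $2e^{-2L}$.

For the same history, let $f_a=\|\hat G-G\|_{L^2(\nu_a)}$ and $g=\sum_j1/(K^2m_j)\le\varepsilon/(100\kappa L)$. We have $\mathbb Ef_a^2\le g$, and one sample of arm $j$ changes $f_a$ by at most $1/(Km_j)$. By McDiarmid's inequality, $f_a\le\sqrt g+\sqrt{Lg}\le\sqrt\varepsilon$, except with probability $e^{-2L}$.

A union bound over histories, pairs and arms costs at most $4^K(2K^2+K)e^{-2L}\le3K^2e^{-L}$. If no earlier estimate has failed, the actual history is among those covered. We obtain (8), and also
$$s_a\le2\sigma_a^2+2\varepsilon\quad\text{for all active }a.\tag{12}$$
Accuracy is now proved without assuming a unique winner.

**Step 6: The weights are cheap.** Suppose that the winner is unique. Fix a feasible $x$ in the definition of $V$ with cost at most $V+1$, and put $y_j=x_j+6/(K\Delta)$. Then $y_j\ge1/(K\varepsilon)$ in every phase.

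For an active pair $p=(a,a')$, the set $J$ contains none of $a,a',*$. Also $v_{pj}\le2v_{aj}+2v_{a'j}$, where $v_{*j}=0$. Feasibility and (6) give $\sum_{j\in J}v_{pj}/y_j\le144K^2\varepsilon^2$. By (10), $\sum_{j\in J}\tilde v_{pj}/y_j\le296K^2\varepsilon^2$. Under the conditioning of Step 4, apply (4) with $\beta=K^2\varepsilon^2/L$. Except with probability $e^{-L}$ for each $p$,
$$\sum_{j\in J}\hat v_{pj}/y_j\le593K^2\varepsilon^2\le\tfrac12\kappa K^2\varepsilon^2.\tag{13}$$

Call $c_j$ times an increase of $z_j$ the *expense* of that increase. View a growth step as increasing $\lambda$ continuously from zero. Arm $j$ then incurs expense at rate
$$c_j\frac{dz_j}{d\lambda}=\frac{\hat v_{pj}}{2z_j}.$$
Until (2) holds, the total rate exceeds $\kappa K^2\varepsilon^2/2$. By (13), the arms with $z_j\ge y_j$ contribute at most $\kappa K^2\varepsilon^2/4$. So at least half of all growth expense is incurred by arms while $z_j<y_j$.

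The vector $y$ is the same in all phases, weights never decrease, and the price of a removed arm is fixed and below its gap. Hence the growth expense of the whole run is at most
$$2\sum_{j\in A^-}\Delta_jy_j\le2(V+1)+12/\Delta.$$
The raising step has expense at most $1/(K\varepsilon)$ per arm and phase, which totals $\mathcal O(1/\Delta)$ by (7).

**Step 7: The bill.** Filling the pool costs $100\kappa L$ times the expense, plus at most $K$ per phase for rounding. This is $\mathcal O(L(V+1/\Delta+K))$. Pilot pulls of removed arms cost at most $2L/\varepsilon+2K$ per phase, hence $\mathcal O(L(1/\Delta+K))$ in total.

By (9) and (12), the pilot and scoring pulls of an active arm $a$ cost $\mathcal O(L(1+\sigma_a^2/\varepsilon))$ per phase. For $a\in A^-$, summing over the phases with $\varepsilon\ge\Delta_a/6$ gives $\mathcal O(L(\ln(e/\Delta_a)+\sigma_a^2/\Delta_a))$. For the winner, the sum is $\mathcal O(L/\Delta)$. The total bill is $\mathcal O(L(W+V+D))$. ∎

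### A.3 Combining the Runs

MOSS has regret at most $49\sqrt{KT}$ in $T$ pulls for rewards in $[0,1]$ [1]. In a fallback run, DKW gives $\mathbb E\|\hat G-G\|_\infty=\mathcal O(T^{-1/3})$. Replacing $G$ by $\hat G$ changes each gap by at most $2\|\hat G-G\|_\infty$. A complete fallback run therefore has expected regret $\mathcal O(M(T))$.

Give every run its own samples and random choices, drawn in advance. The runs are then independent, and O-ELIM executes a prefix of each. Let $Z$ be the sum of the horizons of all elimination runs for which Lemma 1 fails. Then $\mathbb EZ=\mathcal O(1)$, because a run with horizon $N$ contributes $\mathcal O(1/N)$.

For $n<K$, all claims follow from $R_n\le n$, so let $n\ge K$. The values $L$ of the runs started by round $n$ sum to $\mathcal O(\ln n)$ for the gap pool and to $\mathcal O(\ln n+K)$ for the variance pool. By Lemma 1, up to round $n$,
$$\min(\Gamma_1,\Gamma_2)\le U+Z,$$
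where $U$ is an absolute constant times the smaller of the expressions in (b) and (c). If the winner is not unique, put $U=\infty$.

A bill increases by at most one per pull, and only when it exceeds neither the other bill nor $M(t)$. Thus both bills are at most $\min(U+Z,M(n))+1$. The gaps of all elimination pulls sum to at most $6(\Gamma_1+\Gamma_2)+Z$, which has expectation $\mathcal O(\min(U,M(n)))$.

The fallback run of length $2^k$ is used by round $n$ only if $M(2^k)\le\min(U+Z,M(n))$. This event is independent of that run. Since $M(2^{k+1})\ge\sqrt2M(2^k)$, the expected regret of all fallback pulls is at most a constant times
$$\mathbb E\sum_kM(2^k)\,\mathbf 1\{M(2^k)\le\min(U+Z,M(n))\}=\mathcal O(\min(U,M(n))).$$
This proves Theorem 1. ∎

## Appendix B: Proofs of the Lower Bounds

### B.1 Change of Measure

Let $T_j(n)$ count the pulls of arm $j$. For two bandits $\nu,\nu'$ and an event $\mathcal E$ of the first $n$ rounds, the Bretagnolle–Huber inequality and the divergence decomposition [14, Theorem 14.2 and Lemma 15.1] give
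$$\Pr\nolimits_\nu(\mathcal E)+\Pr\nolimits_{\nu'}(\mathcal E^c)\ge\tfrac12\exp\Big(-\sum_j\mathbb E_\nu T_j(n)\,\mathrm{KL}(\nu_j,\nu_j')\Big).\tag{14}$$
We also use that, for $k\ne a$ and as a function of $\nu_a$ alone,
$$b(a)-b(k)=\text{const}+\int\phi_{ak}\,d\nu_a,\qquad\phi_{ak}=\frac1K\Big(F_k+\sum_{j\ne a}F_j\Big).\tag{15}$$
The next lemma is the usual argument of [12], with an added step for ties.

**Lemma 2.** *Let $\nu$ have a unique winner $*$, and let a consistent algorithm have $\gamma<\infty$ on $\nu$. There are $x_j\ge0$ with $\sum_{j\in A^-}\Delta_jx_j=\gamma$ such that*
$$\sum_{j\in A^-}x_j\mathrm{KL}(\nu_j,\nu'_j)\ge1$$
*whenever these divergences are finite, $\nu'_*=\nu_*$, and $*$ is not a winner of $\nu'$.*

*Proof.* Choose a subsequence along which $R_n/\ln n\to\gamma$ and each $\mathbb E_\nu T_j(n)/\ln n$, $j\in A^-$, has a limit $x_j$. If $\nu'$ has a unique winner, take $\mathcal E=\{T_*(n)\le n/2\}$. By consistency, the left side of (14) is $o(n^{\alpha-1})$ for every $\alpha>0$, and the claim follows.

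Otherwise let $a\ne k$ be winners of $\nu'$. The function $\phi_{ak}$ of $\nu'$ is not constant on $O$, since every tie-corrected distribution function is nondecreasing and nonconstant there. By (15), mixing a suitable point mass into $\nu'_a$ with a small weight $\eta$ breaks this tie. It creates no new winner and increases $\mathrm{KL}(\nu_a,\nu_a')$ by at most $-\ln(1-\eta)$. After fewer than $K$ such steps the winner is unique. Apply the first case and let the mixing weights tend to zero. ∎

For parts (b) and (c) of Theorem 2, we may assume $\gamma<\infty$ and take $x$ from Lemma 2.

### B.2 Proof of Theorem 2(c)

Fix $i\in A^-$ and $I\subseteq A^-$. Suppose there are functions $g_j$, centered under $\nu_j$ and with $|g_j|\le\beta$, such that replacing the laws in $I$ by arbitrary $\nu_j'$ turns $b(*)-b(i)$ into $\Delta_i+\sum_{j\in I}\int g_j\,d\nu_j'$. With $y_j=x_j+\beta/\Delta_i$, we claim that
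$$s:=\sum_{j\in I}\frac{\operatorname{Var}g_j(X_j)}{y_j}\le4\Delta_i^2.\tag{16}$$
Otherwise, the functions $\psi_j=2\Delta_ig_j/(sy_j)$ satisfy $|\psi_j|\le2\Delta_i^2/s<1/2$. The laws $d\nu_j'=(1-\psi_j)\,d\nu_j$ turn $b(*)-b(i)$ into $-\Delta_i$. Since $-\ln(1-\psi)\le\psi+\psi^2$ for $|\psi|\le1/2$,
$$\sum_{j\in I}x_j\mathrm{KL}(\nu_j,\nu_j')\le\sum_{j\in I}y_j\,\mathbb E\psi_j(X_j)^2=4\Delta_i^2/s<1.$$
This contradicts Lemma 2 and proves (16).

First take $I=\{i\}$, let $g_i$ be the centered version of $-\phi_{i*}$, and let $\beta=1$. We get $\operatorname{Var}\phi_{i*}(X_i)\le4\Delta_i^2x_i+4\Delta_i$. Since $G=\phi_{i*}+(F_i-F_*)/K$,
$$\sigma_i^2\le8\Delta_i^2x_i+8\Delta_i+1/(2K^2).$$
Dividing by $\Delta_i$ and summing gives $W\le8\gamma+8(K-1)+1/\Delta$.

Next take $I=A^-\setminus\{i\}$. Since $b(*)-b(i)=\frac1K\sum_j\mathbb E(F_i-F_*)(X_j)$, we can let $g_j$ be the centered version of $(F_i-F_*)/K$, with $\beta=1/K$. By (16) for all $i$, the vector with entries $4(x_j+1/(K\Delta))$ is feasible for $V$. Hence $V\le4\gamma+4/\Delta$. Adding the two bounds proves the claim. ∎

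### B.3 Proof of Theorem 2(b)

In a treatment bandit, $|d_a|\le3/32$. After shifting each $d_a$ by some $|\theta_a|\le1/8$, both extreme outcomes still have probability at least $1/8$. Consider two such versions of an arm whose parameters $d$ differ by $\theta$. Bounding KL by the $\chi^2$-divergence, we find that
$$\text{their KL divergence is at most }4\theta^2,\quad\text{and their likelihood ratio is at least }1-4|\theta|.\tag{17}$$

For $i\ge2$, shift only $d_i$, by $4\Delta_i$. By (3) and $u_1\ge u_i$, arm $i$ now has a higher score than arm 1. Lemma 2 gives $64\Delta_i^2x_i\ge1$, so $\gamma\ge H/64\ge1/64$.

Let $s=\frac1K\sum_{j\ge3}\sqrt{\Delta_j}$. If $s\ge192\Delta$, shift each $d_j$, $j\ge3$, by $\theta_j=24\Delta\sqrt{\Delta_j}/s\le1/8$. By (3), $b(1)-b(2)$ becomes $\Delta-\bar\theta/12=-\Delta$. Lemma 2 gives
$$1\le4\sum_{j\ge3}x_j\theta_j^2\le2304\,\gamma\Delta^2/s^2.$$
If $s<192\Delta$, then $s^2/\Delta^2$ is bounded by an absolute constant. In both cases $s^2/\Delta^2=\mathcal O(\gamma)$. Finally, $\rho=(s+\sqrt\Delta/K)^2\le2s^2+\Delta$, so $\rho/\Delta^2\le2s^2/\Delta^2+H=\mathcal O(\gamma)$. ∎

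### B.4 Proofs of Theorem 2(a) and Proposition 1

Let $K\ge3$, and let $\nu^0$ be the treatment bandit with $\Delta_1=\Delta_2=0$ and all other gaps $1/32$. For $0<\theta\le1/32$, obtain $\nu^\pm$ by shifting every $d_j$, $j\ge3$, by $\pm\theta$.

By (3), $b(1)-b(2)=\mp\theta(K-2)/(12K)$, which has absolute value at least $\theta/36$. The arms $j\ge3$ have gaps at least $1/32-\theta/3-\theta/24\ge1/64$. So the unique winner is arm 2 in $\nu^+$ and arm 1 in $\nu^-$. With $\mathcal E=\{T_1(n)\ge n/2\}$,
$$R_n(\nu^+)\ge\frac{n\theta}{72}\Pr\nolimits_+(\mathcal E),\qquad R_n(\nu^-)\ge\frac{n\theta}{72}\Pr\nolimits_-(\mathcal E^c).\tag{18}$$

*Proof of Theorem 2(a).* Take $\theta=n^{-1/3}/32$. If $\mathbb E_+\sum_{j\ge3}T_j(n)\ge1/(16\theta^2)$, then $R_n(\nu^+)\ge n^{2/3}$. Otherwise, (14), (17) and (18) give
$$R_n(\nu^+)+R_n(\nu^-)\ge\frac{n\theta}{144e}=\Omega(n^{2/3}).$$
When only two outcomes occur, the gaps of $b$ are half the gaps of the corresponding Bernoulli means. For $n\ge K$, every algorithm has regret $\Omega(\sqrt{Kn})$ on some Bernoulli bandit [2]. The larger of the two lower bounds proves the claim. ∎

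*Proof of Proposition 1.* Run O-UCB on $\nu^0$ with $K=3$. In infinitely many rounds $t$, the chosen arm has already been pulled at least $t/3-1$ times, and so has bounded index. An arm pulled only finitely often would have an index tending to infinity. Hence every arm is pulled infinitely often, and $\hat B\to B$ almost surely.

Since $B(1)-B(3)=3/64$, arm 3 is eventually chosen only when its bonus is at least $1/32$. Thus, almost surely, $T_3(n)\le m\ln n$ for all large $n$, where $m=8192C^2+1$.

For all large $n$, one of the events $\mathcal E\cap\{T_3(n)\le m\ln n\}$ and $\mathcal E^c\cap\{T_3(n)\le m\ln n\}$ therefore has probability at least $1/3$ under $\nu^0$. On both events, the likelihood ratio of $\nu^\pm$ to $\nu^0$ is at least $(1-4\theta)^{m\ln n}$ by (17). By (18),
$$\max_\pm R_n(\nu^\pm)\ge\frac{\theta}{216}\,n^{1+m\ln(1-4\theta)}.$$
Fix $\theta$ so small that $-m\ln(1-4\theta)<\eta$. One of the two fixed bandits $\nu^\pm$ then has $R_n\ge n^{1-\eta}$ infinitely often. ∎
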